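# How Fast Can FROST Be? Perron Imbalance and the Best Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** FROST is a gradient-tracking method for directed graphs with row-stochastic weights and constant, uncoordinated step-sizes. We study how fast it can converge. Let the $n$ local objectives be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$. Let $\pi$ be the left Perron vector of the weights, let $\chi=n\|\pi\|^2$, and write the worst-case asymptotic rate as $1-1/N$. For all weights and all nonnegative step-sizes, we prove that a finite $N$ forces $\alpha_i\le4\pi_i/(L-\mu)$, and that $N=\Omega(\sqrt\kappa+\kappa/\chi)$. For every bound on $\chi$, a designed network of suitable size attains this order. FROST can therefore reach Nesterov's order without momentum, whereas doubly-stochastic weights or identical step-sizes force $N=\Omega(\kappa)$. For nearly quadratic objectives and any prescribed $n\ge3$, the best $N$ is $\sqrt\kappa+\kappa/n$ up to a factor $O(\log n)$, and one nonzero step-size suffices.

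## I. Introduction

We consider $n$ agents that cooperate over a directed graph to solve
$$\min_{\mathbf x\in\mathbb R^p}\ \frac1n\sum_{i=1}^nf_i(\mathbf x),$$
where agent $i$ has access only to $f_i$. Agents that do not know their out-degrees can still form row-stochastic weights. Such weights bias the network towards the agents with large Perron entries $\pi_i$, and Refs. [2], [3] remove this bias by dividing each gradient by an estimate of $\pi_i$.

FROST, due to Xin, Xi, and Khan [1], also lets each agent choose its own constant step-size $\alpha_i$. It converges linearly when the largest step-size is positive and small enough, even if all the others are zero. The comparison matrix in [1, Theorem 1] has the diagonal entry $1-n\mu\pi^\top\alpha$, and that theorem requires $\max_i\alpha_i<1/(nL)$. The certified rate is thus never better than $1-1/\kappa$. This leaves open which restrictions belong to the algorithm and which to its analysis.

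In this paper, we answer that question in terms of the *imbalance* $\chi=n\|\pi\|^2\in[1,n]$. Let $\kappa\ge2$, and let $1-1/N$ be the worst-case asymptotic rate.

1. **Limits for every network (Theorem 1).** A step-size cannot exceed $4\pi_i/(L-\mu)$, and $1/N$ cannot exceed a constant times $n\mu\pi^\top\alpha$. The diagonal entry in [1] is therefore a true limit up to a constant factor, and $N=\Omega(\sqrt\kappa+\kappa/\chi)$. Under a common step-size bound of the kind used in [1], $N=\Omega(\kappa/(n\pi_{\min}))$, which can be exponential in $n$.
2. **A matching construction (Theorem 2).** Over networks of any size with imbalance at most $\chi_0$, the best $N$ is $\Theta(\sqrt\kappa+\kappa/\chi_0)$. Beating gradient descent by more than a constant factor requires both unbalanced weights and unequal step-sizes, and together they suffice.
3. **A prescribed number of agents (Theorem 3).** For nearly quadratic objectives and $n\ge3$, a designed network with one nonzero step-size achieves $N=O(\sqrt\kappa+\kappa\ln n/n)$. This is optimal up to the logarithm.

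As in [1, Theorem 2], the rates are asymptotic, and we do not bound the constant in front of the geometric term. Our constructions use knowledge of $n,\mu,L$, and some of their weights are very small.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $J=\mathbf 1\mathbf 1^\top/n$, and $\operatorname{Her}X=(X+X^*)/2$. An $n\times n$ matrix $X$ acts on $\mathbb R^{np}$ as $X\otimes I_p$. For a sequence $(v_k)_{k\ge0}$, let $\hat v(z)=\sum_kv_kz^{-k}$ and $\|v\|_r^2=\sum_kr^{-2k}\|v_k\|^2$, with the Frobenius norm for matrix sequences. The same sum over $k\le K$ defines $\|v\|_{r,K}$ and the inner product $\langle\cdot,\cdot\rangle_{r,K}$. Regions $|z|>r$ include $z=\infty$.

Section II defines the rates, and Section III reviews related work. Section IV writes FROST as a feedback loop. Section V proves the limits, Section VI gives the constructions, and Section VII concludes.

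## II. Problem Formulation

**Assumption 1.** The weight matrix $A$ is row-stochastic and irreducible, with a positive diagonal. The step-sizes $\alpha_i$ are nonnegative.

**Assumption 2.** Each $f_i:\mathbb R^p\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, where $0<\mu<L$.

Let $\pi^\top A=\pi^\top$ and $\pi^\top\mathbf 1=1$. With $D=\operatorname{diag}(\alpha)$ and $\widetilde Y_k=\operatorname{diag}(A^k)$, FROST is
$$\begin{aligned}\mathbf x_{k+1}&=A\mathbf x_k-D\mathbf z_k,\\ \mathbf z_{k+1}&=A\mathbf z_k+\widetilde Y_{k+1}^{-1}\nabla\mathbf f(\mathbf x_{k+1})-\widetilde Y_k^{-1}\nabla\mathbf f(\mathbf x_k).\end{aligned}\tag{1}$$
Here $\nabla\mathbf f$ stacks the local gradients, $\mathbf x_0$ is arbitrary, and $\mathbf z_0=\nabla\mathbf f(\mathbf x_0)$. Let $\mathbf x^*$ be the minimizer, and let $\tilde{\mathbf x}_k=\mathbf x_k-\mathbf 1\otimes\mathbf x^*$.

The *worst-case rate* of $(A,\alpha)$ is
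$$\rho=\sup\ \limsup_{k\to\infty}\|\tilde{\mathbf x}_k\|^{1/k},$$
where the supremum is over all $p$, all objectives satisfying Assumption 2, and all $\mathbf x_0$.

Let $\rho_\zeta$ be the same supremum restricted to $C^2$ objectives with $\|\nabla^2f_i(\mathbf x)-\nabla^2f_i(\mathbf y)\|\le\zeta$ for all $\mathbf x,\mathbf y$. The rate on *nearly quadratic* objectives is $\rho_{\rm q}=\inf_{\zeta>0}\rho_\zeta$. It satisfies $\rho_{\rm q}\le\rho$, and it bounds the rate on every quadratic instance.

We set $N=1/(1-\rho)$ and $N_{\rm q}=1/(1-\rho_{\rm q})$, with the value $\infty$ when the corresponding rate is at least one.

## III. Related Work

### A. Rates of gradient tracking

Momentum has been added to FROST in [5], where the acceleration is studied numerically. Provably accelerated methods with momentum and column-stochastic weights appear in [6]. We leave the iteration (1) unchanged.

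For undirected graphs and identical step-sizes, Tian, Chai, and Xu [7] give exact worst-case rates for two gradient-tracking methods. Neither is faster than centralized gradient descent. Ref. [10] shows that local step-sizes can beat gradient descent by exploiting different smoothness constants. In our setting, all agents share the same $\mu$ and $L$.

Refs. [8], [9] prove lower bounds for classes of algorithms on nonconvex problems over particular directed networks. There, a skewed Perron vector is a cost. Our lower bounds concern one algorithm but hold on every network, and our constructions show that skew can also help.

### B. Frequency-domain tools

The link between convergence rates and Tannenbaum's gain-margin problem is developed in [11]–[13]. Theorem 1(c) is the classical bound recovered in those papers, and we adapt their argument to (1). Theorem 1(a) applies the same idea to one agent at a time.

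Theorem 1(b) needs a matrix argument that loses no factor of $n$. It uses a complex version of the separation argument of Barker, Berman, and Plemmons [14], followed by a factorization of multipliers in the spirit of Zames and Falb [15]. To prove convergence on general objectives, we use the exponentially weighted Zames–Falb inequalities of [16], [17].

## IV. FROST as a Feedback Loop

We use the change of variables that relates FROST to the $\mathcal{AB}$ algorithm [4], [5]. Define
$$\Pi=\operatorname{diag}(\pi),\quad B=\Pi A\Pi^{-1},\quad C=D\Pi^{-1},\quad W_k=\Pi\widetilde Y_k^{-1}.$$
The matrix $B^\top$ is the time reversal of the Markov chain $A$. Moreover, $\|W_k-I\|=O(r_0^k)$ whenever $r_0$ exceeds the moduli of the eigenvalues of $A$ other than $1$.

With $\mathbf g_k=W_k\nabla\mathbf f(\mathbf x_k)$ and $\mathbf s_k=\Pi\mathbf z_k-\mathbf g_k$, Eq. (1) becomes
$$\mathbf x_{k+1}=A\mathbf x_k-C(\mathbf s_k+\mathbf g_k),\qquad\mathbf s_{k+1}=B\mathbf s_k+(B-I)\mathbf g_k.\tag{2}$$
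We have $\mathbf s_0=0$, so $\mathbf 1^\top\mathbf s_k=0$ for all $k$. We always restrict the state to this subspace. The transfer matrix from $\mathbf g$ to $-\mathbf x$ is
$$M(z)=(z-1)(zI-A)^{-1}C(zI-B)^{-1}.\tag{3}$$

Let $H$ be block diagonal with $p\times p$ blocks $H_i$, and close the loop by $\mathbf g=H\mathbf x+\mathbf v$. The transfer matrix from $\mathbf v$ to $-\mathbf x$ is
$$T_H=(I+MH)^{-1}M.$$
The characteristic polynomial of the closed loop is
$$d(z)^p\det(I+M(z)H),\qquad d(z)=\frac{\det(zI-A)\det(zI-B)}{z-1}.\tag{4}$$
Finally, we define the $n\times n$ rational matrix
$$G=I+(L-\mu)T_{\mu I}=(I+LM)(I+\mu M)^{-1}.\tag{5}$$

## V. Limits on the Rate

Throughout Sections V-A and V-B, we assume $\rho_{\rm q}<1$. Then $\eta:=\pi^\top\alpha$ is positive, since otherwise $\mathbf x_k$ would not depend on the objectives.

### A. Auxiliary relations

FROST is time-varying and has a prescribed initialization, so a slow mode of the limiting loop might never be excited. The first lemma excludes this for the poles of $T_H$.

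**Lemma 1.** If each $H_i$ is symmetric with $\mu I\prec H_i\prec LI$, then $T_H$ has no pole in $|z|>\rho_{\rm q}$.

*Proof.* We use an extra coordinate as a clock that triggers an impulse at a late time $k_0$.

*The clock.* Run FROST from zero with every objective equal to $h\xi^2/2+\xi$, where $\xi\in\mathbb R$. The iterates $\xi_k^j(h)$ are polynomials in $h$.

For $h=0$, Eq. (2) gives $\mathbf s_k+\mathbf g_k\to n\pi$, and hence $\xi_{k+1}^j(0)-\xi_k^j(0)\to-n\eta$ for each $j$. Thus, for every large $k_0$, we have $\xi_{k_0}^j(0)\ne\xi_k^j(0)$ for all $j$ and all $k\ne k_0$.

The polynomials $\xi_{k_0}^j-\xi_k^j$, $k\neq k_0$, and $h\xi_{k_0}^j+1$ are therefore nonzero. Fix $h\in(\mu,L)$ outside their countably many roots. Since $\xi_k^j\to-1/h$, the point $\xi_{k_0}^j$ has positive distance from the set of all other iterates of agent $j$.

*The impulse.* On $\mathbb R^p\times\mathbb R$, let
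$$f_i(\mathbf x,\xi)=\tfrac12\mathbf x^\top H_i\mathbf x+\tfrac12h\xi^2+\xi.$$
To one objective $f_j$, add $\epsilon\varphi(\mathbf x)\psi(\xi)$, where $\varphi$ and $\psi$ are smooth and compactly supported. Choose $\nabla\varphi(0)$ to be a coordinate vector. Choose $\psi=1$ near $\xi_{k_0}^j$ and $\psi=0$ near every other $\xi_k^j$. For any $\zeta>0$, these objectives belong to the class defining $\rho_\zeta$ when $\epsilon$ is small.

Start FROST at zero. By induction, the clock iterates are unchanged and $\mathbf x_k=0$ for $k\le k_0$. The $\mathbf x$-gradient equals $H\mathbf x_k$, plus an impulse in one coordinate at time $k_0$.

Normalize the resulting impulse in $\mathbf g_{k_0}$ to one, and shift time by $k_0$. Collect the $np$ responses as the columns of matrices $X_t$, which do not depend on $\epsilon$. Then $\|X\|_r<\infty$ for every $r>\rho_{\rm q}$, and
$$\hat X=-T_H(I+\hat\Xi),\qquad\Xi_t=(W_{k_0+t}-I)HX_t.$$
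This identity holds for large $|z|$, and by continuation on $|z|>\rho_{\rm q}$.

*The poles.* Let $|z_0|>\rho_{\rm q}$. Choose $r\in(\rho_{\rm q},|z_0|)$ such that $T_H$ has no pole on $|z|=r$. Parseval's identity gives
$$\|X\|_r\le\max_{|z|=r}\|T_H(z)\|\,\big(\sqrt{np}+\|\Xi\|_r\big).$$
Also $\|\Xi\|_r\le o(1)\|X\|_r$ as $k_0\to\infty$. Hence $\|\Xi\|_r\to0$, and $\hat\Xi(z_0)\to0$ by the Cauchy–Schwarz inequality. For large $k_0$, the matrix $T_H=-\hat X(I+\hat\Xi)^{-1}$ is therefore analytic at $z_0$. ∎

The bounds in Theorem 1 are continuous in $\mu$ and $L$. We may thus prove them for a slightly smaller interval and pass to the limit. Until the end of that proof, we rename the smaller interval $[\mu,L]$ and keep the value of $\rho_{\rm q}$, so that Lemma 1 applies whenever $\mu I\preceq H_i\preceq LI$.

In particular, $G$ is analytic in $|z|>\rho_{\rm q}$. For $H=\mu I+(L-\mu)\Delta$, we have
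$$(I+(G-I)\Delta)^{-1}=I-(L-\mu)T_H\Delta.$$
Consequently, for block-diagonal $\Delta$ with real symmetric blocks of any size,
$$I+(G(z)-I)\Delta\ \text{ is invertible whenever }|z|>\rho_{\rm q}\text{ and }0\preceq\Delta_i\preceq I.\tag{6}$$

The next lemma finds the step-sizes in the expansions of $G$ at $\infty$ and at $1$.

**Lemma 2.** We have $G(z)=I+(L-\mu)C/z+O(z^{-2})$ as $z\to\infty$. Moreover,
$$G(1)=I+(\kappa-1)J,\qquad\frac1n\mathbf 1^\top G'(1)\mathbf 1=-\frac{\kappa-1}{n\mu\eta}.$$

*Proof.* The first claim follows from $M=C/z+O(z^{-2})$.

Let $s=z-1$ and $R=(zI-A)^{-1}=\mathbf 1\pi^\top/s+O(1)$. Since $M=sRDR\Pi^{-1}$, there are vectors $y_1,y_2$ such that
$$M=\eta\mathbf 1\mathbf 1^\top/s+\mathbf 1y_1^\top+y_2\mathbf 1^\top+O(s).$$
The matrix $Z=(I+\mu M)^{-1}=(\kappa I-G)/(\kappa-1)$ is analytic at $1$, say $Z=Z_0+sZ_1+O(s^2)$.

The terms of order $1/s$ in $(I+\mu M)Z=Z(I+\mu M)=I$ give $\mathbf 1^\top Z_0=0$ and $Z_0\mathbf 1=0$. The constant term then gives
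$$Z_0+\mu\eta\mathbf 1\mathbf 1^\top Z_1+\mu\mathbf 1y_1^\top Z_0=I.$$
Multiplying on the left by $I-J$ yields $Z_0=I-J$. Multiplying on the right by $\mathbf 1$ yields $\mathbf 1^\top Z_1\mathbf 1=1/(\mu\eta)$. ∎

We also need a classical estimate for functions with positive real part.

**Lemma 3.** Let $0<r<1$ and $\Lambda=2r/(1-r^2)$. If a matrix function $Q$ is analytic with $\operatorname{Her}Q\succeq0$ in $|z|>r$, then for all vectors $a,b$,
$$|b^*Q'(1)a|\le\Lambda\,\big(\operatorname{Re}a^*Q(1)a\big)^{1/2}\big(\operatorname{Re}b^*Q(1)b\big)^{1/2}.$$
If $Q$ is scalar and $Q(\infty)=1$, its coefficient of $1/z$ has modulus at most $2r$.

*Proof.* Put $\omega=r/z$. The Riesz–Herglotz theorem gives
$$Q=Q_0+\int\frac{\tau+\omega}{\tau-\omega}\,d\mathsf m(\tau),$$
where $Q_0$ is skew-Hermitian and $\mathsf m$ is a positive semidefinite measure on the unit circle. Hence
$$\frac{dQ}{d\omega}=\int\frac{2\tau\,d\mathsf m}{(\tau-\omega)^2},\qquad\operatorname{Her}Q=\int\frac{1-|\omega|^2}{|\tau-\omega|^2}\,d\mathsf m.$$
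Apply the Cauchy–Schwarz inequality at $\omega=r$ and at $\omega=0$. ∎

### B. Positivity relationship

The local Hessians need not commute. We use this freedom to turn the invertibility in (6) into positivity.

**Lemma 4.** For each $z$ with $|z|>\rho_{\rm q}$, there is a complex diagonal matrix $P$ with $\operatorname{Her}P\succ0$ and $\operatorname{Her}(PG(z))\succ0$.

*Proof.* Let $\mathcal K\subset\mathbb C^n$ consist of the diagonals of $GX$, where $X\succeq0$ is Hermitian with trace one. This set is compact and convex. We claim that it is disjoint from the cone $(-\infty,0]^n$.

Suppose that $X=UU^*$ gives a point of the cone. Let $u_j^\top$ and $y_j^\top$ be the rows of $U$ and $GU$. Then $u_j^*y_j$ is real and nonpositive. Put
$$x_j=u_j-y_j,\qquad\Delta_j=\frac{u_ju_j^*}{u_j^*x_j},$$
with $\Delta_j=0$ if $u_j=0$. Since $u_j^*x_j\ge\|u_j\|^2$, we have $0\preceq\Delta_j\preceq I$ and $\Delta_jx_j=u_j$. The stacked vector $u\ne0$ thus satisfies $(I+\Delta(G-I))u=0$.

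Now replace each Hermitian block by the real symmetric block
$$\begin{pmatrix}\operatorname{Re}\Delta_j&-\operatorname{Im}\Delta_j\\\operatorname{Im}\Delta_j&\operatorname{Re}\Delta_j\end{pmatrix}.$$
This block has spectrum in $[0,1]$ and maps $(v,-\mathrm iv)$ to $(\Delta_jv,-\mathrm i\Delta_jv)$. So $I+\Delta(G-I)$ is still singular. It has the same determinant as $I+(G-I)\Delta$, which contradicts (6).

By strict separation, some functional $y\mapsto\operatorname{Re}\sum_jP_jy_j$ is positive on $\mathcal K$ and nonpositive on the cone. This means $\operatorname{Her}(PG)\succ0$ and $\operatorname{Re}P_j\ge0$. Adding a small positive multiple of $I$ to $P$ completes the proof. ∎

We next make these scalings analytic in $z$.

**Lemma 5.** Let $\rho_{\rm q}<r<1$. There are invertible diagonal matrices $E(z)$ and $F(z)$, analytic in $|z|\ge r$, with $E(1)$ real and $F(1)=I$, such that on this region
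$$\operatorname{Her}(F^2)\succ0,\qquad\operatorname{Her}(FEGE^{-1}F)\succ0.$$

*Proof.* The conditions in Lemma 4 are open, and they are convex in $P$. A partition of unity gives a continuous choice $P(z)$ on $|z|=r$. Averaging $P(z)$ with $\overline{P(\bar z)}$ makes $\log|P_j|$ even and $\arg P_j$ odd as functions of $\arg z$.

Approximate these functions uniformly by cosine and sine polynomials. This gives real polynomials $\varphi_j,\psi_j$ in $1/z$ such that $2\operatorname{Re}\varphi_j$ is close to $\log|P_j|$ and $2\operatorname{Im}\psi_j$ is close to $\arg P_j$. Subtracting real constants, we arrange that $\psi_j(1)=0$.

Let $E=\operatorname{diag}(e^{\varphi_j})$ and $F=\operatorname{diag}(e^{\psi_j})$. For a close enough approximation, $\widetilde P=E\bar EF\bar F^{-1}$ satisfies the conditions of Lemma 4 on the circle. Its entries have the same arguments as those of $F^2$. With $V=E^{-1}F$, we also have
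$$V^*\widetilde PGV=FEGE^{-1}F.$$
Both inequalities therefore hold on the circle. The minimum principle for harmonic functions extends them to $|z|\ge r$. ∎

### C. Main results

**Theorem 1.** Let Assumption 1 hold, and suppose that $\rho_{\rm q}<1$, as is the case if $\rho<1$. Then:

(a) $\displaystyle\alpha_i\le\frac{4\pi_i}{L-\mu}$ for every $i$;

(b) $\displaystyle1-\rho_{\rm q}\le2\Big(\frac\kappa{\kappa-1}\Big)^2n\mu\,\pi^\top\alpha$;

(c) $\displaystyle\rho_{\rm q}\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

*Proof.* Fix $r\in(\rho_{\rm q},1)$.

(a) In (6), take scalar blocks with only $\Delta_i$ nonzero. This shows that $G_{ii}$ omits $(-\infty,0]$. Hence $\sqrt{G_{ii}}$ is analytic with positive real part. By Lemma 2, it equals $1$ at $\infty$, and its coefficient of $1/z$ is $(L-\mu)\alpha_i/(2\pi_i)$. Lemma 3 bounds this coefficient by $2r$.

(b) Let $Q=FEGE^{-1}F$, as in Lemma 5, and put
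$$a=E(1)\mathbf 1/\sqrt n,\qquad b=E(1)^{-1}\mathbf 1/\sqrt n.$$
Then $a_jb_j=1/n$ and $Q(1)=I+(\kappa-1)ab^\top$. In particular, $Q(1)a=\kappa a$ and $b^\top Q(1)=\kappa b^\top$.

If $\|a\|\|b\|>1$, then $\operatorname{Her}(ab^\top)$ has the eigenvalue $(1-\|a\|\|b\|)/2$. Since $\operatorname{Her}Q(1)\succ0$, in all cases
$$\|a\|\|b\|\le\frac{\kappa+1}{\kappa-1}.$$

When we differentiate $Q$ and pair the result with $a$ and $b$, the two terms containing $E'$ cancel. This leaves
$$b^\top Q'(1)a=\frac1n\mathbf 1^\top G'(1)\mathbf 1+\frac\kappa n\sum_j(F_{jj}^2)'(1).$$
Lemma 3 gives $|b^\top Q'(1)a|\le\Lambda\kappa\|a\|\|b\|$ and $|(F_{jj}^2)'(1)|\le\Lambda$. By Lemma 2,
$$\frac{\kappa-1}{n\mu\eta}\le\Lambda\kappa\Big(\frac{\kappa+1}{\kappa-1}+1\Big)=\frac{2\Lambda\kappa^2}{\kappa-1}.$$
Use $1-r\le1/\Lambda$, and let $r\downarrow\rho_{\rm q}$.

(c) Taking $\Delta=tI$ in (6), with $0\le t\le1$, shows that the spectrum of $G$ avoids $(-\infty,0]$. Thus $U=(G^{1/2}-I)(G^{1/2}+I)^{-1}$ is analytic, has spectral radius below one, and vanishes at $\infty$.

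The function $\operatorname{tr}U^m$ is bounded by $n$ and has a zero of order at least $m$ at $\infty$. The Schwarz lemma and Lemma 2 give
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^m=\operatorname{tr}U(1)^m\le nr^m.$$
Take $m$th roots, let $m\to\infty$, and then let $r\downarrow\rho_{\rm q}$. ∎

**Corollary 1.** Let $\kappa\ge2$. Every $(A,\alpha)$ satisfying Assumption 1 has
$$N\ge N_{\rm q}\ge\max\Big\{\frac{\sqrt\kappa}2,\ \frac\kappa{64\chi}\Big\}.$$
If $\max_i\alpha_i\le4\pi_{\min}/(L-\mu)$, or if the step-sizes are identical, then also $N_{\rm q}\ge\kappa/(64n\pi_{\min})$.

*Proof.* We may assume $\rho_{\rm q}<1$. Part (a) gives $n\mu\pi^\top\alpha\le4\chi/(\kappa-1)$. Combine this with (b), (c), and $\kappa/(\kappa-1)\le2$.

For the second claim, use $\pi^\top\alpha\le4\pi_{\min}/(L-\mu)$ in (b). Identical step-sizes satisfy this bound by (a). ∎

Suppose that a theorem, like that of [1], guarantees $\rho<1$ whenever $0<\max_i\alpha_i<\bar\alpha$. Part (a) forces $\bar\alpha\le4\pi_{\min}/(L-\mu)$. Every step-size vector covered by such a theorem therefore obeys the second bound of Corollary 1.

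This bound can be severe even when the network mixes quickly. For $n\ge4$, let agent $i$ assign uniform weights to the agents in $\{1,i,i+1\}\cap\{1,\dots,n\}$. Every row gives agent $1$ weight at least $1/3$, so all eigenvalues other than $1$ have modulus at most $2/3$. The balance equations give $\pi_n\le2^{2-n}$. Under any such common step-size bound, $N\ge2^n\kappa/(256n)$.

## VI. Networks That Attain the Limits

Both constructions contain a small weight $\epsilon>0$ that makes the network strongly connected. We analyze the limits of $A,B,C$ as $\epsilon\to0$.

### A. Auxiliary relations

Call $P(z)=p_0-\sum_{t\ge1}p_tz^{-t}$ an *$r$-multiplier* if all $p_t\ge0$ and $\sum_{t\ge1}p_tr^{-2t}\le p_0$.

**Lemma 6.** Let $0<r<1$. Consider weights and step-sizes satisfying Assumption 1 for which $A,B,C$ converge as $\epsilon\to0$. Suppose that the limits of $A$ and $B$ have a simple eigenvalue $1$ and all other eigenvalues in $|z|<r$. Form $M$ and $d$ from the limits.

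(a) Suppose that all roots of $d\det(I+\mu M)$ lie in $|z|<r$. Suppose also that a diagonal matrix $P$ of $r$-multipliers satisfies
$$\operatorname{Re}\big[(g+\mu Mg)^*P(g+LMg)\big]>0\quad\text{for }|z|=r,\ 0\ne g\in\mathbb C^n.\tag{7}$$
Then $\rho\le r$ for all small $\epsilon$.

(b) Suppose that only one step-size is nonzero, and that for every $h\in[\mu,L]^n$ all roots of $d\,(1+\sum_jh_jM_{jj})$ lie in $|z|<r$. Then $\rho_{\rm q}\le r$ for all small $\epsilon$.

*Proof.* By continuity and compactness, the hypotheses hold for the actual matrices when $\epsilon$ is small. Fix such an $\epsilon$.

Let $H$ be such that all roots of (4) lie in $|z|<r$. Define $\mathbf v_k$ and $\mathbf n_k$ by
$$\nabla\mathbf f(\mathbf x_k)=\mathbf g^*+H\tilde{\mathbf x}_k+\mathbf v_k,\qquad\mathbf n_k=(W_k-I)\nabla\mathbf f(\mathbf x_k),$$
where $\mathbf g^*=\nabla\mathbf f(\mathbf 1\otimes\mathbf x^*)$. The state $(\mathbf 1\otimes\mathbf x^*,-\mathbf g^*)$ is an equilibrium of (2) for the input $\mathbf g^*$. Hence
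$$\tilde{\mathbf x}=\mathbf x^\circ-T_H(\mathbf v+\mathbf n),\qquad\|\mathbf x^\circ\|_r<\infty,\tag{8}$$
where $\mathbf x^\circ$ is the response to the initial state.

Since $\|W_k-I\|=O(r_0^k)$ for some $r_0<r$, every $\tau>0$ admits a constant $c_\tau$, independent of $K$, such that
$$\|\mathbf n\|_{r,K}\le\tau\|\tilde{\mathbf x}\|_{r,K}+c_\tau.\tag{9}$$

(a) Take $H=\mu I$, and put $L'=L-\mu$. At agent $i$, we have $v_k=\nabla\phi(\tilde x_k)$, where
$$\phi(x)=f_i(\mathbf x^*+x)-f_i(\mathbf x^*)-\nabla f_i(\mathbf x^*)^\top x-\tfrac\mu2\|x\|^2$$
is convex and $L'$-smooth. Such functions satisfy [18, Theorem 2.1.5]
$$\phi(y)\ge\phi(x)+\nabla\phi(x)^\top(y-x)+\tfrac1{2L'}\|\nabla\phi(y)-\nabla\phi(x)\|^2.$$

Set $\xi_k=\tilde x_k-v_k/L'$ and $V_k=\phi(\tilde x_k)-\|v_k\|^2/(2L')$, with both equal to zero for $k<0$. The last inequality gives $V_k\ge0$ and $v_k^\top(\xi_k-\xi_l)\ge V_k-V_l$ for all $l$. Therefore
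$$v_k^\top(P_i\xi)_k\ge p_0V_k-\sum_{t\ge1}p_tV_{k-t}.$$
Summing over the agents and over $k\le K$, with weights $r^{-2k}$, yields
$$\langle\mathbf v,P(L'\tilde{\mathbf x}-\mathbf v)\rangle_{r,K}\ge0.$$

By (8), $L'\tilde{\mathbf x}-\mathbf v=-G\mathbf v+L'(\mathbf x^\circ-T_H\mathbf n)$. Condition (7) says that $\operatorname{Her}(PG)\succeq cI$ on the circle for some $c>0$. Causality and Parseval's identity then give
$$c\|\mathbf v\|_{r,K}^2\le L'\langle\mathbf v,P(\mathbf x^\circ-T_H\mathbf n)\rangle_{r,K}.$$
Thus $\|\mathbf v\|_{r,K}$, and hence $\|\tilde{\mathbf x}\|_{r,K}$, is at most a constant times $1+\|\mathbf n\|_{r,K}$. A small $\tau$ in (9) gives $\|\tilde{\mathbf x}\|_r<\infty$.

(b) Take $H_j=\nabla^2f_j(\mathbf x^*)$, and put $\Theta=I_p+\sum_jM_{jj}H_j$. Since $M$ has rank one, the polynomial (4) equals $\det(d\,\Theta)$, and $T_H=M\otimes\Theta^{-1}$.

For a unit vector $y$, we have $y^*\Theta y=1+\sum_jh_jM_{jj}$, where $h_j=y^*H_jy\in[\mu,L]$. It follows that all roots of (4) lie in $|z|<r$. By compactness, $|y^*\Theta y|$ is also bounded away from zero on $|z|=r$. So $\|T_H\|$ is bounded there, uniformly in $p$ and $H$.

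Since $\|\mathbf v_k\|\le\zeta\|\tilde{\mathbf x}_k\|$, Eqs. (8) and (9) give $\|\tilde{\mathbf x}\|_r<\infty$ for a small $\zeta$ that does not depend on the instance. ∎

Below, we write $u=1/z$ and $w=1-u$. If $r=(1+\gamma)^{-1/2}$, then
$$2\operatorname{Re}w\ge|w|^2-\gamma\quad\text{for }|z|\ge r,\text{ with equality on }|z|=r.\tag{10}$$
In estimates for the limiting matrices, the constants in $O(\cdot)$ are absolute, and $\delta>0$ is a sufficiently small absolute constant.

### B. General objectives

In the first network, a few leaders hold almost all the Perron weight and take a long step along the total gradient. A memory agent keeps a running average of their estimates. The other agents evaluate their gradients at a mixture of the two, as in Nesterov's method [18]. The leaders and the memory agent have objectives too, and the proof must control their effect.

**Theorem 2.** There is an absolute constant $\delta>0$ with the following property. Let $1/\delta\le S\le\min\{\sqrt n,\sqrt\kappa\}$. Then there are weights and step-sizes on $n$ agents, satisfying Assumption 1, with
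$$\chi\le S,\qquad\rho\le1-\frac{\delta S}{16\kappa}.$$
Without the restriction on $\chi$, the same rate is attained with one nonzero step-size.

*Proof.* **The network.** Take $\ell$ leaders, where $1\le\ell\le3n/S$, one memory agent, and $n-\ell-1$ followers. Let $\beta=S/(S+1)$ and $\theta=4/(S+1)$. A weight assigned to a group is divided equally among its members.

- A leader assigns $1-\epsilon$ to the leaders and $\epsilon$ to the followers.
- The memory agent assigns $\beta$ to itself and $1-\beta$ to the leaders.
- A follower assigns $\epsilon$ to itself, $(1-\epsilon)\theta$ to the leaders, and $(1-\epsilon)(1-\theta)$ to the memory agent.

The leaders use the step-size $\eta=\delta S/(nL)$, and all other step-sizes are zero. Put
$$\lambda=n\mu\eta=\delta S/\kappa,\qquad\gamma=\lambda/4,\qquad r=(1+\gamma)^{-1/2}\le1-\lambda/16.$$
The assumptions on $S$ and $\ell$ give
$$S\lambda,\quad L\eta S,\quad L\eta n/S,\quad L\eta\ell,\quad\kappa\lambda^2,\quad1/\kappa\ =\ O(\delta).\tag{11}$$
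As $\epsilon\to0$, the vector $\pi$ tends to the uniform distribution on the leaders, so $\chi\to n/\ell$. We take $\ell=\lceil2n/S\rceil$ for the first claim and $\ell=1$ for the second.

**The limiting loop.** In the limiting reversed chain $B^\top$, leaders and followers move to a uniformly chosen leader. The memory agent stays with probability $\beta$, and otherwise moves to a uniformly chosen follower. Apart from a simple eigenvalue $1$, both limiting chains have only the eigenvalues $0$ and $\beta<r$.

Let $\Gamma$ be the orthogonal projector onto the zero-sum vectors supported on the leaders. The limit of $C$ is $\eta\ell$ on the leaders and zero elsewhere. Substitution in (3) gives
$$M=\frac\eta{z-1}ab^\top+\eta\ell\,uw\,\Gamma.$$
The entries of $a$ and $b$, together with our multipliers, are as follows, where $q=2-1/(1+Sw)$.

| Agent $j$ | $a_j$ | $b_j$ | $P_j$ |
|---|---|---|---|
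| leader | $1$ | $1$ | $q$ |
| memory | $u/(1+Sw)$ | $u^2/(1+Sw)$ | $1$ |
| follower | $u(1+3w)/(1+Sw)$ | $u$ | $1+2Sw$ |

These are $r$-multipliers. Indeed, $1/(1+Sw)=(1-\beta)\sum_{t\ge0}\beta^tz^{-t}$ converges at $z=r^2$, where $w=-\gamma$, and each $P_j$ is positive there.

On $|z|\ge r$, Eq. (10) gives $\operatorname{Re}(1+Sw)\ge3/4$. Define $\nu=|Sw/(1+Sw)|$. Then $\nu=O(1)$, $|w|=O(\nu)$, and $|q|\le4$. Each of $a_j$, $b_j$, and $q$ equals $1+O(\nu)$.

**The roots.** Since $\Gamma a=0$ and $b^\top\Gamma=0$,
$$\det(I+\mu M)=\Big(1+\frac{\mu\eta\,b^\top a}{z-1}\Big)(1+\mu\eta\ell\,uw)^{\ell-1}.$$
By (11), the second factor does not vanish on $|z|\ge r$. A root of $d\det(I+\mu M)$ in this region would thus satisfy $z=1-\mu\eta\,b^\top a$.

This equation gives $|w|=O(\lambda)$, so $\nu=O(\delta)$ and $z=1-\lambda(1+O(\delta))$. Then $|z|\le1-\lambda/2<r$, a contradiction.

**The frequency inequality.** Let $|z|=r$. We have $\operatorname{Re}P_j\ge1/2$ for all agents, and $\operatorname{Re}P_j\ge1/2+S|w|^2$ for the followers. For $g\ne0$, put
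$$\mathcal E=\sum_j\operatorname{Re}P_j\,|g_j|^2,\qquad\sigma=\frac{\eta\,b^\top g}{z-1},\qquad\mathcal V=\frac L\eta|\sigma|^2.$$
Since $\Gamma a=0$ and $P$ is constant on the leaders, the terms of (7) that contain $\Gamma$ total $O(L\eta\ell)\|g\|^2$. The left side of (7) is therefore
$$(1+O(\delta))\mathcal E+I_1+I_2+I_3,$$
where
$$I_1=\mu L|\sigma|^2\sum_j\operatorname{Re}P_j\,|a_j|^2,\qquad I_2=\mu\operatorname{Re}\Big(\bar\sigma\sum_j\bar a_jP_jg_j\Big),\qquad I_3=L\operatorname{Re}\Big(\sigma\sum_jP_ja_j\bar g_j\Big).$$

From $|a_j|^2\ge1/2-O(\nu^2)$ and (11),
$$I_1\ge\mathcal V\big(\lambda/4-O(\delta)\nu^2/S\big).\tag{12}$$
Since $|a_jP_j|=O(1)$,
$$|I_2|\le\mathcal E/8+O(\mu^2n|\sigma|^2)\le\mathcal E/8+O(\delta)\lambda\mathcal V.\tag{13}$$

To bound $I_3$, write $P_ja_j=q(1+w)\bar b_j+\omega_j$. For a leader, $\omega_j=O(|w|)$. For the memory agent, $\omega_j=O(\nu)$. For a follower, Eq. (10) gives
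$$\omega_j=q\big[(1-w)(1+3w)-(1+w)(1-\bar w)\big]=q\,(2|w|^2-3w^2-\gamma).$$
Hence
$$\sum_j\frac{|\omega_j|^2}{\operatorname{Re}P_j}=O\big((n/S+\ell)|w|^2+\nu^2+n\gamma^2\big).$$
By the Cauchy–Schwarz inequality and (11), the contribution of the $\omega_j$ to $I_3$ has modulus at most
$$\mathcal E/8+O(\delta)\,\mathcal V\big(|w|^2+\nu^2/S+\lambda\big).\tag{14}$$

The rest of $I_3$ equals $\mathcal V\operatorname{Re}[q(1+w)(\bar z-1)]$. Using $\bar z-1=r^2\bar w(1-w)$, we obtain
$$\begin{aligned}\operatorname{Re}[q(1+w)(\bar z-1)]&=r^2\Big(\operatorname{Re}w+S|w|^2\operatorname{Re}\frac1{1+Sw}-|w|^2\operatorname{Re}(qw)\Big)\\&\ge\frac{|w|^2}8+\frac{\nu^2}{4S}-\frac\gamma2-16|w|^4.\end{aligned}\tag{15}$$
Here we used (10), $r^2\ge1/2$, and $4|w|^3\le|w|^2/4+16|w|^4$.

The last term of (15) is absorbed by $\mathcal E$. Indeed, $w\sigma=\eta u\,b^\top g$, so
$$\mathcal V|w|^4=O(L\eta)\,\mathcal E\sum_j\frac{|w|^2}{\operatorname{Re}P_j}=O\big(L\eta(\ell+n/S)\big)\mathcal E=O(\delta)\mathcal E.$$

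Combining (12)–(15), the left side of (7) is at least
$$\Big(\frac34-O(\delta)\Big)\mathcal E+\Big(\frac18-O(\delta)\Big)\mathcal V\Big(|w|^2+\frac{\nu^2}S+\lambda\Big)>0.$$
Lemma 6(a) completes the proof. ∎

### C. Nearly quadratic objectives

Theorem 2 uses $n\ge S^2$ to keep the gradient of the memory agent small. To use fewer agents, we replace that agent with a chain of delays. The chain realizes the polynomials
$$\Phi_t(u)=\binom{t+2}3^{-1}\sum_{k=0}^{t-1}\binom{t-k+1}2u^k,\qquad t\ge1.$$
They satisfy $\Phi_1=1$ and
$$\Phi_t=\frac3{t+2}+\frac{t-1}{t+2}\,u\,\Phi_{t-1}.\tag{16}$$
The next lemma quantifies the classical positivity of sums of Fejér kernels.

**Lemma 7.** There is an absolute constant $c>0$ such that:

(a) $|\Phi_t|=O(1/(1+t|w|))$ for $|u|\le1+1/t$;

(b) $\operatorname{Re}\Phi_t>0$ for $|u|\le1$;

(c) $\operatorname{Re}\Phi_t\ge c/(1+t|w|)^2$ for $1\le|u|\le1+c/t$.

*Proof.* The coefficients of $\Phi_t$ sum to one and decrease from $3/(t+2)$. Hence $\Phi_t=O(1)$ and $w\Phi_t=O(1/t)$, which proves (a).

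For $u=e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$, Fejér's identity gives
$$\binom{t+2}3\operatorname{Re}\Phi_t=\frac12\sum_{m=1}^t\Big(m+\frac{\sin^2(m\vartheta/2)}{\sin^2(\vartheta/2)}\Big).$$
If $t|\vartheta|\le\pi$, then $\sin^2(m\vartheta/2)\ge(m\vartheta/\pi)^2$. Otherwise,
$$\sum_{m=1}^t\sin^2(m\vartheta/2)\ge\frac t2-\frac\pi{4|\vartheta|}\ge\frac t4.$$
This proves (c) on the unit circle, and (b) follows from the minimum principle.

For $0\le k\le t+1$, the coefficients of $u\Phi_t'$ are the values of a cubic in $k$ that vanishes at $0$, $t$, and $t+1$. Extended by zero, they have absolute sum $O(t)$, and their second differences have absolute sum $O(1/t)$. Thus $|\Phi_t'|=O(t/(1+t|w|)^2)$ for $1\le|u|\le1+1/t$. Integrating radially from the unit circle proves (c) for small $c$. ∎

**Theorem 3.** There is an absolute constant $c>0$ such that, for every $n\ge3$ and $\kappa>1$, some weights and step-sizes on $n$ agents satisfy Assumption 1 and
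$$\rho_{\rm q}\le1-c\min\Big\{\frac1{\sqrt\kappa},\ \frac n{\kappa\ln n}\Big\}.$$
Only one step-size is nonzero.

*Proof.* **The network.** Let $S=\min\{\sqrt\kappa,n/\ln n\}$ and $m=\lceil S\rceil$. Agent $n$ is the leader, and agent $n-1$ is its companion. Each follower $j\le n-2$ has a level $t_j=\min\{j,m\}$.

- The companion assigns $1/3$ to the leader and $2/3$ to itself.
- The leader assigns $\epsilon^j$ to follower $j$. It divides the remainder between itself and the companion in the ratio $1:2$.
- Follower $j$ assigns $\epsilon$ to itself. Of the remainder, it assigns the fraction $3/(t_j+2)$ to the leader and the rest, if any, to follower $t_j-1$.

The leader uses the step-size $3\eta$, where $\eta=\delta S/(nL)$. Put $\lambda=n\mu\eta$, $\gamma=\delta\lambda$, and $r=(1+\gamma)^{-1/2}$. Since $\sum_j1/t_j\le1+\ln n+n/S$,
$$m\gamma=O(\delta),\qquad L\eta\Big(1+\sum_j\frac1{t_j}\Big)=O(\delta).\tag{17}$$

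**The limiting loop.** The only other agents that assign weight to follower $j$ are the leader and followers with larger indices. Downward induction therefore gives $\pi_j/(\pi_n\epsilon^j)\to1$. Also $\pi_n\to1/3$ and $\pi_{n-1}\to2/3$.

In the limiting reversed chain, every follower moves directly to the leader. The leader and the companion move as they do under $A$. Both limiting chains have a simple eigenvalue $1$, and all their other eigenvalues are zero.

In the limit, $C_{nn}=9\eta$, and the $(n,n)$ entry of each resolvent in (3) is $(1+2w)/(3(z-1))$. By (16),
$$M=\frac{\eta(1+2w)^2}{z-1}\,ab^\top,$$
where $a_n=b_n=1$, $a_{n-1}=b_{n-1}=u/(1+2w)$, and, for the followers, $a_j=u\Phi_{t_j}$ and $b_j=u$.

By Lemma 6(b), it suffices to show that, for every $h\in[\mu,L]^n$, the equation
$$z-1+\eta\Big[h_n(1+2w)^2+h_{n-1}u^2+u^2(1+2w)^2\sum_{j\le n-2}h_j\Phi_{t_j}\Big]=0\tag{18}$$
has no solution with $|z|\ge r$.

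**The roots.** Suppose that such a solution exists. Multiplying (18) by $uw$, and using Lemma 7(a) and (17), gives $|w|^2=O(\delta)$. We may therefore divide (18) by $u^2(1+2w)^2$. The result is $\Psi+\Sigma=0$, where
$$\Psi=\frac w{u^3(1+2w)^2}=w-w^2+O(|w|^3),$$
$$\Sigma=\eta\Big[\frac{h_n}{u^2}+\frac{h_{n-1}}{(1+2w)^2}+\sum_{j\le n-2}h_j\Phi_{t_j}\Big].$$

With $x=\operatorname{Re}w$, we have
$$\operatorname{Re}\Psi=x-2x^2+|w|^2+O(|w|^3)\ge x(1-2x).$$
If $|u|\le1$, then $x\ge0$, so $\operatorname{Re}\Psi\ge0$. This is impossible, because $\operatorname{Re}\Sigma>0$ by Lemma 7(b).

Hence $1<|u|^2\le1+\gamma$. By (10), $x\ge-\gamma/2$, so $\operatorname{Re}\Sigma=-\operatorname{Re}\Psi\le\gamma$.

By Lemma 7(a) and (c), each follower term of $\Sigma$ has modulus at most $O(1+m|w|)$ times its real part. The same holds for the first two terms, since $w$ is small. Therefore
$$|w|/2\le|\Psi|=|\Sigma|=O\big(\gamma(1+m|w|)\big).$$
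As $m\gamma=O(\delta)$, this gives $|w|=O(\gamma)$, and so $m|w|\le1$.

Lemma 7(c) now yields $\operatorname{Re}\Sigma\ge c'n\mu\eta=c'\lambda$ for an absolute $c'>0$. For $\delta<c'$, this contradicts $\operatorname{Re}\Sigma\le\gamma=\delta\lambda$. Thus $\rho_{\rm q}\le r\le1-\delta^2S/(4\kappa)$. ∎

### D. The best rates

**Corollary 2.** Let $\kappa\ge2$. The following hold with absolute constants, where the infima are over weights and step-sizes satisfying Assumption 1.

(a) For every $\chi_0\ge1$, over networks of any size with $\chi\le\chi_0$,
$$\inf N=\Theta\Big(\sqrt\kappa+\frac\kappa{\chi_0}\Big).$$

(b) For every $n\ge3$, over networks with $n$ agents,
$$\Omega\Big(\sqrt\kappa+\frac\kappa n\Big)\le\inf N_{\rm q}\le O\Big(\sqrt\kappa+\frac{\kappa\ln n}n\Big).$$

*Proof.* The lower bounds follow from Corollary 1 and $\chi\le n$.

For (a), let $S=\min\{\chi_0,\sqrt\kappa\}$. If $S\ge1/\delta$, apply Theorem 2 with any $n\ge S^2$. Otherwise, take one agent with step-size $1/L$. FROST is then gradient descent, and $N\le\kappa\le\kappa/(\delta S)$.

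The upper bound in (b) is Theorem 3. ∎

## VII. Conclusions

On every network, the Perron vector limits each step-size of FROST, and the weighted step $n\pi^\top\alpha$ limits its asymptotic rate. A common bound on all step-sizes is governed by the smallest Perron entry and can be exponentially restrictive. When the network, its size, and the step-sizes are designed together, the best $N$ at imbalance at most $\chi_0$ is $\Theta(\sqrt\kappa+\kappa/\chi_0)$.

Two gaps remain when the number of agents is prescribed. For nearly quadratic objectives, our bounds differ by at most a factor $O(\log n)$. For general objectives and large $n$ and $\kappa$, the best $N$ lies between the orders $\sqrt\kappa+\kappa/n$ and $\sqrt\kappa+\kappa/\sqrt n$.
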